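# Lower and upper bounds for the best contraction factor of optimally weighted multisplitting methods for non-Hermitian positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study how much a multisplitting method can gain by choosing real scalar weights that minimize the residual at every step. Let $A$ be real and positive definite, and fix a symmetric positive definite main splitting, which also defines the residual norm. An explicit Hermitian pencil then gives numbers $\tau_1\ge\tau_2\ge\cdots$. We prove that the best worst-case one-step contraction factor of $m\ge2$ real symmetric splittings lies between $\tau_m$ and $\tau_{\lceil m/4\rceil}$. The same holds for nonsymmetric splittings when a measure of their asymmetry is added to $m$. With fixed weights, or with Hermitian splittings acting on complex vectors, the best factor is $\tau_1$ for every $m\ge2$. When the main splitting is a multiple of the symmetric part of $A$, we express $\tau_j$ through the clustering of the eigenvalues of the preconditioned skew-symmetric part. For this main splitting and a one-dimensional convection-diffusion matrix with Péclet number $P$ and mesh Péclet number at most one, the best one-step rate of $m$ symmetric splittings has exact order $m/P$ for $5\le m\le P$. Fixed weights give only $O(P^{-2})$. The upper bounds are existence results and do not address the cost of the splittings.

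**Keywords** Multisplitting · Optimal weights · Non-Hermitian positive definite matrix · Lower bound · Contraction factor

**Mathematics Subject Classifications (2010)** 65F10 · 15A22 · 15A60

## 1 Introduction and preliminaries

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part $H(A)=\frac12(A+A^*)$, and write $S(A)=\frac12(A-A^*)$. A multisplitting method in the sense of O'Leary and White [9] takes one step with each of the splittings

$$A=F_i-G_i,\qquad i=1,2,\dots,m,$$

and forms a weighted sum of the results. Wang, Meng and Yong [14] proposed to recompute scalar weights at each step by minimizing $r^*F_1^{-1}r$, where $r$ is the new residual. They showed that only the main splitting has to be controlled. It suffices that $F_1$ is Hermitian and

$$F_1\succ\tfrac12\left(H(A)+S(A)^*H(A)^{-1}S(A)\right). \tag{1.2}$$

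Their Theorem 3.6 bounds the contraction in one step by $\|F_1^{-1/2}G_1F_1^{-1/2}\|_2\,|\cos\theta|$. The factor $|\cos\theta|$ is the whole contribution of the other $m-1$ splittings, and the angle $\theta$ enters as a hypothesis. This leaves two questions.

- Can $m$ splittings with optimal weights guarantee a better contraction than every choice of fixed weights?
- If so, how does the best guarantee depend on $A$ and on $m$?

Optimized combinations of splittings or preconditioners are also studied in [4, 15]. The closest estimates concern one Hermitian preconditioner. Let $\sigma_1$ be the spectral radius of $H(A)^{-1}S(A)$. Spillane [11] proved a one-step bound which equals $\sigma_1/\sqrt{1+\sigma_1^2}$ for the preconditioner $H(A)$. Spillane and Szyld [12] replaced $\sigma_1$ by the largest remaining eigenvalue modulus after deflating dominant eigenvectors. He [7] determined the worst-case asymptotic factor of the minimal residual iteration for shifted skew-symmetric matrices. The difference between residual-dependent and fixed coefficients has been examined in [3] and, for GMRES, in [2, 13]. We know of no earlier bound that holds over all choices of $m$ splittings and is accompanied by a matching construction.

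The aim of this paper is to give such a bound. Let $F_1\succ0$ be given, and let $\mu_1(t)\ge\dots\ge\mu_n(t)$ be the eigenvalues of the definite pencil

$$-2\mathrm i\,t\,S(A)\,y=\mu\left(F_1+t^2AF_1^{-1}A^*\right)y,\qquad t\in\mathbb R. \tag{1.3}$$

Define

$$\tau_j=\max_{t\in\mathbb R}\mu_j(t)\quad(1\le j\le n),\qquad \tau_j=0\quad(j>n). \tag{1.4}$$

The maximum exists and is nonnegative, since $\mu_j(0)=0$ and $\mu_j(t)\to0$ as $|t|\to\infty$. For real data, let $\gamma_m$ be the best worst-case one-step contraction factor, in the minimized norm, of $m$ symmetric splittings that include $F_1$. The precise definition is in Section 2. Our results are as follows.

- For every real $A$, every real $F_1\succ0$ and every $m\ge2$,
$$\tau_m\le\gamma_m\le\tau_{\lceil m/4\rceil}.$$
Nonsymmetric real splittings obey the same inequalities with $m+s$ in place of $m$, where $s$ measures their asymmetry (Theorem 3.4).
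- With fixed weights, or with Hermitian splittings, real weights and complex vectors, the best factor is $\tau_1$ (Theorem 3.5).
- For real $A$ and $F_1=cH(A)$, the number $\tau_j$ is determined by clusters of $j$ consecutive eigenvalues of $H(A)^{-1}S(A)$ (Theorem 3.6). If the dominant eigenvalue has multiplicity at least $m$, the main splitting is $(1+\sigma_1^2)H(A)$ and the weights sum to one, then further symmetric splittings gain nothing at any step from a suitable initial point (Theorem 3.7).
- For convection-diffusion with $F_1=cH(A)$, the quantity $1-\gamma_m^2$ has order $m/P$ in one dimension, when $5\le m\le P$ and the mesh Péclet number is at most one. In two dimensions it has order $(m/P^2)^{2/3}$ up to a factor $P^{\varepsilon}$, when $P$ is large, $P^\varepsilon\le m\le P^2$ and the grid is fine (Theorems 4.1 and 4.2).

In the one-dimensional case five splittings already reach the order $1/P$. The deflation bound of [12] needs of the order of $\sqrt P$ vectors to reach it.

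Some ideas are borrowed. The shape of (1.4), and the use of complex symmetric forms to study a real problem, are modelled on the real perturbation values of Bernhardsson, Rantzer and Qiu [1]. Polynomial multiplication as a symmetric bilinear map without zero divisors is classical; see Hopf [8]. We also use two known results.

**Fact A** ([6, Theorem I.7.2]) *Any $m-1$ homogeneous quadratic polynomials on a complex vector space of dimension at least $m$ have a common nonzero zero.*

**Fact B** (Li and Sze [10, Theorem 3.1]) *Let $\Phi$ and $\Psi$ be Hermitian forms on a finite-dimensional complex space. If every real linear combination of them is nonnegative on some subspace of dimension $k$, then both vanish identically on a common subspace of dimension $k$.*

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|r\|_{F_1^{-1}}=\|F_1^{-1/2}r\|$. The relation $X\succ0$ means that $X$ is Hermitian positive definite. For real $A$, the nonzero eigenvalues of $H(A)^{-1}S(A)$ are denoted by $\pm\mathrm i\sigma_l$, with $\sigma_1\ge\dots\ge\sigma_\nu>0$.

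Section 2 describes the iteration and a construction of splittings. Section 3 proves the bounds, and Section 4 evaluates them for convection-diffusion equations.

## 2 Parallel algorithms

**(I)** Let $F_1\succ0$, and let $F_2,\dots,F_m$ be nonsingular. All matrices and vectors are real unless we say otherwise. The following iteration is Algorithm 2.3 of [14].

**Algorithm 2.1**

Choose $x^{(0)}$ and set $r^{(0)}=Ax^{(0)}-b$. For $k=1,2,\dots$, do

Step 1. Compute $x_i^{(k)}=x^{(k-1)}-F_i^{-1}r^{(k-1)}$ in parallel for $i=1,\dots,m$.

Step 2. Set $x^{(k)}=\sum_i\alpha_ix_i^{(k)}$ and $r^{(k)}=Ax^{(k)}-b$, where $\alpha\in\mathbb R^m$ minimizes $\|r^{(k)}\|_{F_1^{-1}}$.

We call this the *free* rule. The *constrained* rule minimizes subject to $\sum_i\alpha_i=1$, as in Algorithm 2.2 of [14]. For either rule, the contraction factor is

$$\gamma(F_1,\dots,F_m)=\sup\left\{\frac{\|r^{(1)}\|_{F_1^{-1}}}{\|r^{(0)}\|_{F_1^{-1}}}:\ b,\ x^{(0)},\ r^{(0)}\ne0\right\}. \tag{2.1}$$

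It is the smallest number $\gamma$ such that every step of every run satisfies $\|r^{(k)}\|_{F_1^{-1}}\le\gamma\|r^{(k-1)}\|_{F_1^{-1}}$. Hence $-\ln\gamma$ is the best rate that an estimate like Theorem 3.6 of [14] can give uniformly in the data. The factor of the free rule is at most that of the constrained rule.

The choice $F_2=A$ solves (1.1) in one step, so any lower bound must take the asymmetry of the splittings into account. We say that the multisplitting has *asymmetry at most $s$* if there is a subspace $Z\subseteq\mathbb R^n$ of codimension at most $s$ such that

$$u^TF_i^{-1}v=v^TF_i^{-1}u,\qquad u,v\in Z,\quad i=1,\dots,m. \tag{2.2}$$

Asymmetry zero means that every $F_i$ is symmetric. If the $F_i^{-1}$ differ from symmetric matrices in $s$ rows altogether, the asymmetry is at most $s$.

For fixed $A$ and $F_1$, let $\gamma_{m,s}$ be the infimum of (2.1) over all $F_2,\dots,F_m$ of asymmetry at most $s$, and put $\gamma_m=\gamma_{m,0}$. All bounds for these numbers below hold for both rules.

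Replace $A$, $F_i$, $b$ and $x$ by $F_1^{-1/2}AF_1^{-1/2}$, $F_1^{-1/2}F_iF_1^{-1/2}$, $F_1^{-1/2}b$ and $F_1^{1/2}x$. This preserves (1.2), the asymmetry, and the numbers $\gamma$, $\tau_j$ and $\sigma_l$. In the construction below and in the proofs of Section 3 we may therefore assume

$$F_1=I,\qquad\text{and we write } W_i=F_i^{-1}. \tag{2.3}$$

**(II)** The next procedure starts from a symmetric matrix that works well on a subspace. It produces a multisplitting that works equally well on the whole space.

**Algorithm 2.2**

Let a symmetric matrix $W_0$, a subspace $Y\subseteq\mathbb R^n$ of codimension $d$, and an integer $s\ge0$ be given.

Step 1. Choose an orthogonal decomposition $Y^\perp=X_1\oplus X_2$ with $\dim X_1=\min\{s,d\}$. Let $e=\dim X_2$, and let $\Pi_1,\Pi_2$ be the orthogonal projectors onto $X_1,X_2$. Set

$$U=W_0(I-\Pi_1)+A^{-1}\Pi_1,\qquad C=(I-\Pi_2)(A^{-1}-U)\Pi_2,\qquad U'=U+C+C^T.$$

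Step 2. If $e$ is odd, identify $X_2$ with the real polynomials of degree less than $e$, and put $\eta=2e-1$. If $e>0$ is even, identify $X_2$ with the complex polynomials of degree less than $e/2$, and put $\eta=2e-2$. In both cases a product of two such polynomials has $\eta$ real coordinates. Define symmetric matrices $K_1,\dots,K_\eta$ by letting $z^TK_lr$ be the $l$-th coordinate of the product of $\Pi_2z$ and $\Pi_2r$.

Step 3. Let $V_2,\dots,V_m$ be the list $U,\ U',\ U'+K_1,\dots,U'+K_\eta$, completed by copies of $I$. This requires $m\ge\eta+3$. If $e=0$, use $U$ alone, which requires only $m\ge2$.

Step 4. Set $W_i=I+\epsilon(V_i-I)$ for $i=2,\dots,m$, where $\epsilon>0$ is small.

**Remark** The affine hull of $W_1,\dots,W_m$ does not depend on $\epsilon$, and $W_i\to I$ as $\epsilon\to0$. So the $W_i$ are nonsingular for small $\epsilon$, and they are symmetric positive definite if $s=0$. If (1.2) holds, then $\|I-A\|<1$ by [14, Theorem 3.1], and all $m$ splittings are convergent for small $\epsilon$. The weights may be large and of either sign, as [14] permits.

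## 3 Analysis of convergence

We begin with a family of test vectors. Here $A$ may be complex. Under (2.3), the numbers $\mu_j(t)$ are the min-max values of the quotient

$$\frac{2t\operatorname{Im}(y^*Ay)}{\|y\|^2+t^2\|A^*y\|^2}. \tag{3.1}$$

Suppose that $\tau_j>0$, and choose $t\neq0$ with $\mu_j(t)=\tau_j$. There is a complex subspace $E$ of dimension $j$ on which (3.1) is at least $\tau_j$. For $y\in E$, put $w=\mathrm itA^*y$. Then $\operatorname{Re}(y^*w)=t\operatorname{Im}(y^*Ay)$, so

$$2\operatorname{Re}(y^*w)\ge\tau_j\left(\|y\|^2+\|w\|^2\right), \tag{3.2}$$

and for every matrix $W$,

$$y^*AWw=\frac{\mathrm i}{t}\,w^*Ww. \tag{3.3}$$

**Theorem 3.1** *Let $A$ be real with $H(A)\succ0$, and let $F_1\succ0$ be real. For every real multisplitting $F_1,\dots,F_m$ of asymmetry at most $s$, there is a real vector $r\ne0$ such that*

$$\Big\|r-\sum_{i=1}^m\alpha_iAF_i^{-1}r\Big\|_{F_1^{-1}}\ge\tau_{m+s}\|r\|_{F_1^{-1}}\qquad\text{for all }\alpha\in\mathbb R^m. \tag{3.4}$$

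*In particular, $\gamma(F_1,\dots,F_m)\ge\tau_{m+s}$ for both rules.*

*Proof* We may assume that $\rho=\tau_{m+s}>0$. Take $t$ and $E$ as above with $j=m+s$, and take $Z$ as in (2.2). The vectors $y\in E$ for which $w\in Z+\mathrm iZ$ form a complex subspace of dimension at least $m$. By Fact A, it contains a vector $y\ne0$ with

$$w^TW_iw=0,\qquad i=2,\dots,m.$$

Multiplying $y$ by a complex number of modulus one, we can also make $w^TW_1w$ real.

By (2.2), each $w^*W_iw$ is real, so (3.3) gives $\operatorname{Re}(y^*AW_iw)=0$. Since $A$ is real, we also have $y^TAW_iw=(\mathrm it)^{-1}w^TW_iw$, whose real part vanishes as well. Write $y=y_1+\mathrm iy_2$ and $w=r_1+\mathrm ir_2$ with real vectors. The two identities become

$$y_1^TAW_ir_1+y_2^TAW_ir_2=0,\qquad y_1^TAW_ir_1-y_2^TAW_ir_2=0.$$

Hence $y_l^TAW_ir_l=0$ for $l=1,2$ and all $i$.

Inequality (3.2) reads

$$\sum_{l=1}^2\left(2y_l^Tr_l-\rho\left(\|y_l\|^2+\|r_l\|^2\right)\right)\ge0.$$

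So for some $l$ the pair $(y_l,r_l)$ is nonzero and its term is nonnegative. Then $y_l^Tr_l>0$, both vectors are nonzero, and $y_l^Tr_l\ge\rho\|y_l\|\|r_l\|$. For every real $\alpha$,

$$\|y_l\|\,\Big\|r_l-\sum_i\alpha_iAW_ir_l\Big\|\ge y_l^T\Big(r_l-\sum_i\alpha_iAW_ir_l\Big)=y_l^Tr_l\ge\rho\|y_l\|\|r_l\|.$$

This is (3.4) with $r=r_l$. Finally, take $x^{(0)}=0$ and $b=-r$. Every residual available in the first step of Algorithm 2.1 then has the form in (3.4). □

The upper bound needs two lemmas. The first is an application of Fact B.

**Lemma 3.2** *Let $A$ be complex with $H(A)\succ0$, let $F_1=I$, and let $1\le j\le n$. There are a Hermitian matrix $W$ and a complex subspace $V$ of dimension $n-j+1$ such that*

$$\|(I-AW)r\|=\tau_j\|r\|,\qquad r\in V. \tag{3.5}$$

*Proof* Put $\rho=\tau_j$ and $k=n-j+1$. On $\mathbb C^n\times\mathbb C^n$, consider the Hermitian forms

$$\Phi(u,r)=\rho^2\|r\|^2-\|r-Au\|^2,\qquad\Psi(u,r)=2\operatorname{Im}(r^*u).$$

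We check that $a\Phi+c\Psi$ is nonnegative on a subspace of dimension $k$ for all real $a,c$. If $a\le0$, the subspace $r=0$ has this property.

If $a>0$, we may take $a=1$. On the $n$-dimensional subspace

$$r=A^*y,\qquad u=A^{-1}(r+\mathrm icy),\qquad y\in\mathbb C^n,$$

we have $r-Au=-\mathrm icy$ and $r^*u=y^*A^*y+\mathrm ic\|y\|^2$. Therefore

$$\Phi+c\Psi=\rho^2\|A^*y\|^2+c^2\|y\|^2-2c\operatorname{Im}(y^*Ay). \tag{3.6}$$

For $c=0$ this is nonnegative. For $\rho=0$ it is nonnegative on a subspace of dimension $k$, because $\mu_j(c)\le0$. In the remaining case put $t=\rho/c$. Then (3.6) equals

$$\frac{c^2}{\rho}\Big(\rho\left(\|y\|^2+t^2\|A^*y\|^2\right)-2t\operatorname{Im}(y^*Ay)\Big),$$

which is nonnegative on a subspace of dimension $k$, because $\mu_j(t)\le\rho$.

By Fact B, $\Phi$ and $\Psi$ vanish on a common subspace of dimension $k$. On this subspace, $r=0$ implies $Au=0$ and hence $u=0$. It is therefore the graph $\{(Lr,r):r\in V\}$ of a linear map $L$ on a subspace $V$ of dimension $k$.

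Extend $L$ by zero on $V^\perp$, and let $\Pi$ be the orthogonal projector onto $V$. Since $\Psi$ vanishes on the graph, $\Pi L=\Pi L\Pi$ is Hermitian. Thus $W=L+L^*-\Pi L$ is Hermitian, and $W\Pi=L$. The vanishing of $\Phi$ now gives (3.5). □

**Lemma 3.3** *Let $A$ be real and $F_1=I$. Suppose that $W_0$ is real symmetric and that*

$$\|(I-AW_0)r\|\le\rho\|r\|,\qquad r\in Y. \tag{3.7}$$

*Then the multisplitting produced by Algorithm 2.2 has asymmetry at most $s$, and its contraction factor is at most $\rho$ for both rules.*

*Proof* On $X_1^\perp$, the bilinear form of $U$ agrees with that of $W_0$. The matrices $C+C^T$ and $K_l$ are symmetric. Hence (2.2) holds with $Z=X_1^\perp$.

For each $r$, it suffices to find a matrix $W$ in the affine hull of $W_1,\dots,W_m$ with $\|r-AWr\|\le\rho\|r\|$. Note that

$$I-AU=(I-AW_0)(I-\Pi_1). \tag{3.8}$$

If $\Pi_2r=0$, then $(I-\Pi_1)r\in Y$, and we take $W=U$.

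Now let $\Pi_2r\ne0$. The vectors $K_lr$ lie in $X_2$. If $z\in X_2$ is orthogonal to all of them, then the product of the polynomials $z$ and $\Pi_2r$ is zero, so $z=0$. Hence the vectors $K_lr$ span $X_2$. Put

$$u=U(I-\Pi_2)r+A^{-1}\Pi_2r.$$

Then

$$u-U'r=\Pi_2(A^{-1}-U)\Pi_2r-C^Tr\in X_2.$$

So $u=Wr$ for a matrix $W=U'+\sum_lc_lK_l$, and this matrix belongs to the affine hull. By (3.8),

$$r-Au=(I-AU)(I-\Pi_2)r=(I-AW_0)(I-\Pi_1-\Pi_2)r.$$

Since $I-\Pi_1-\Pi_2$ is the orthogonal projector onto $Y$, inequality (3.7) gives $\|r-Au\|\le\rho\|r\|$. □

**Theorem 3.4** *Let $A$ be real with $H(A)\succ0$, and let $F_1\succ0$ be real. For all $m\ge2$ and $s\ge0$, and for both rules,*

$$\tau_{m+s}\le\gamma_{m,s}\le\tau_{\lceil(m+s)/4\rceil}. \tag{3.9}$$

*There is a multisplitting whose factor satisfies the upper bound. Its matrices $F_i$ can be chosen symmetric positive definite if $s=0$, and all its splittings can be chosen convergent if (1.2) holds.*

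*Proof* The lower bound is Theorem 3.1. For the upper bound, put $j=\lceil(m+s)/4\rceil$ and $p=j-1$, so that $m+s\ge4p+1$.

If $j\le n$, take $W$ and $V$ from Lemma 3.2, and set $W_0=\operatorname{Re}W$ (entrywise) and $Y=V\cap\mathbb R^n$. The matrix $W_0$ is symmetric. The space $V$ is defined by $p$ complex linear equations, so $Y$ has codimension $d\le2p$. For $r\in Y$, the vector $(I-AW_0)r$ is the real part of $(I-AW)r$. Hence (3.7) holds with $\rho=\tau_j$. If $j>n$, take $W_0=0$ and $Y=\{0\}$. Again $d\le2p$, and (3.7) holds.

It remains to check that $m$ is large enough for Algorithm 2.2. This is clear if $e=0$. Otherwise $1\le e\le2p-s$, and there are three cases.

- If $s=0$ and $e=2p$, then $\eta+3=4p+1\le m$.
- If $s=0$ and $e<2p$, then $\eta+3\le2e+2\le4p\le m$.
- If $s\ge1$, then $\eta+3\le2e+2\le4p+2-2s\le4p+1-s\le m$.

Lemma 3.3 and the remark in Section 2 complete the proof. □

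The improvement from $\tau_1$ to $\tau_{\lceil m/4\rceil}$ requires both that the weights depend on the residual and that the vectors are real.

**Theorem 3.5** *Let $H(A)\succ0$, $F_1\succ0$ and $m\ge2$.*

(a) *Let $A$ and $F_1$ be real. Over all real symmetric $F_2,\dots,F_m$ and all fixed real weights with sum one, the smallest one-step contraction factor in $\|\cdot\|_{F_1^{-1}}$ is $\tau_1$.*

(b) *Let $A$ and $F_1$ be real or complex, and let $b$ and $x^{(0)}$ range over $\mathbb C^n$. Over all Hermitian $F_2,\dots,F_m$, the smallest contraction factor of Algorithm 2.1 with real weights is $\tau_1$, for both rules.*

*Proof* For the lower bounds we may assume $\tau_1>0$. Take $y\neq0$ and $w$ as in (3.2) with $j=1$. By (3.3), $\operatorname{Re}(y^*AWw)=0$ for every Hermitian $W$. Hence

$$\|y\|\,\|w-AWw\|\ge\operatorname{Re}(y^*w)\ge\tau_1\|y\|\|w\|.$$

Taking $x^{(0)}=0$ and $b=-w$ gives the lower bound in (b). The lower bound in (a) follows because a real matrix has the same norm on $\mathbb R^n$ and on $\mathbb C^n$.

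Lemma 3.2 with $j=1$ gives a Hermitian $W$ with $\|I-AW\|=\tau_1$. In case (a) we replace $W$ by $\operatorname{Re}W$, which does not increase this norm. For small $\epsilon$, the matrix $W_2=I+\epsilon(W-I)$ is nonsingular. The weights $\alpha_1=1-1/\epsilon$ and $\alpha_2=1/\epsilon$, with all others zero, reproduce $W$. □

We next evaluate $\tau_j$ when the main splitting is a multiple of $H(A)$. The choice $F_1=H(A)$ gives the lowest iteration count in the experiments of [14]. For $\xi\ge\zeta>0$, define

$$D(\xi,\zeta)=\frac1{1+\zeta^2}+\left(\frac{\xi-\zeta}{\xi+\zeta}\right)^2,\qquad
g(\xi,\zeta)=\begin{cases}\dfrac1{1+\zeta^2},&\zeta(\xi-\zeta)\le2,\\[3mm]\dfrac{(\xi-\zeta)^2+4}{(\xi+\zeta)^2},&\zeta(\xi-\zeta)>2.\end{cases}$$

**Theorem 3.6** *Let $A$ be real with $H(A)\succ0$, and let $F_1=cH(A)$ with $c>0$. Then $\tau_j=0$ for $j>\nu$. For $1\le j\le\nu$,*

$$1-\tau_j^2=\min_{1\le l\le\nu-j+1}g(\sigma_l,\sigma_{l+j-1}). \tag{3.10}$$

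*In particular, $\tau_1=\sigma_1/\sqrt{1+\sigma_1^2}$, and*

$$\tfrac12\Delta_j\le1-\tau_j^2\le\Delta_j,\qquad\text{where }\Delta_j=\min_{1\le l\le\nu-j+1}D(\sigma_l,\sigma_{l+j-1}). \tag{3.11}$$

*Proof* Scaling $F_1$ only rescales $t$ in (1.3), so we may take $c=1$. Under (2.3), we then have $A=I+S(A)$. The eigenvalues of the pencil are zeros and the numbers

$$\pm f_t(\sigma_l),\qquad f_t(\sigma)=\frac{2t\sigma}{1+t^2(1+\sigma^2)}.$$

This proves the first assertion and allows us to take $t>0$. The function $f_t$ is unimodal on $(0,\infty)$. Hence, for $j\le\nu$,

$$\mu_j(t)=\max_l\ \min\{f_t(\sigma_l),f_t(\sigma_{l+j-1})\}.$$

Fix $\xi\ge\zeta>0$. We compute $\max_t\min\{f_t(\xi),f_t(\zeta)\}$. As a function of $t$, $f_t(\sigma)$ increases up to $t_\sigma=(1+\sigma^2)^{-1/2}$, where it equals $\sigma/\sqrt{1+\sigma^2}$, and then decreases. Also, $f_t(\xi)-f_t(\zeta)$ has the sign of $(\xi-\zeta)(1+t^2-t^2\xi\zeta)$.

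If $\zeta(\xi-\zeta)\le2$, then $f_t(\xi)\ge f_t(\zeta)$ at $t=t_\zeta$, so the maximum is $\zeta/\sqrt{1+\zeta^2}$. Otherwise the two functions cross at $t=(\xi\zeta-1)^{-1/2}$, which lies in $(t_\xi,t_\zeta)$. The maximum is then their common value $2\sqrt{\xi\zeta-1}/(\xi+\zeta)$. In both cases its square is $1-g(\xi,\zeta)$, which proves (3.10).

Put $\delta=(\xi-\zeta)/(\xi+\zeta)$. In the first case, $\delta\le1/(1+\zeta^2)$, so $\delta^2\le g$ and $D/2\le g\le D$. In the second case,

$$g=\delta^2+\frac4{(\xi+\zeta)^2}\le D,$$

because $(\xi+\zeta)^2\ge4\xi\zeta>4(1+\zeta^2)$. Moreover $g\ge\delta^2$, and $g\ge1/(1+\zeta^2)$ because the maximum cannot exceed $\zeta/\sqrt{1+\zeta^2}$. So $g\ge D/2$ again, and (3.11) follows. □

Thus $m$ symmetric splittings must perform poorly whenever $m$ of the $\sigma_l$ are both large and relatively close to each other. If there is no such cluster of $\lceil m/4\rceil$ values, suitable splittings perform well. For an exact cluster at the top of the spectrum, the lower bound persists through the whole iteration.

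**Theorem 3.7** *Let $A$ be real with $H(A)\succ0$ and $\sigma_1=\dots=\sigma_{m+s}>0$, and let $F_1=(1+\sigma_1^2)H(A)$. For every real multisplitting $F_1,\dots,F_m$ of asymmetry at most $s$ and every real $b$, there is a real $x^{(0)}\ne A^{-1}b$ for which Algorithm 2.1 with the constrained rule gives*

$$x^{(k)}=x^{(k-1)}-F_1^{-1}r^{(k-1)},\qquad\|r^{(k)}\|_{F_1^{-1}}=\tau_1^k\,\|r^{(0)}\|_{F_1^{-1}},\qquad k=1,2,\dots.$$

*Proof* Under (2.3), $A$ is normal and has the eigenvalue $\lambda=(1+\mathrm i\sigma_1)/(1+\sigma_1^2)$ with multiplicity at least $m+s$. We have $|\lambda|^2=\operatorname{Re}\lambda$ and $|1-\lambda|=\tau_1$.

By Fact A, there is an eigenvector $w\in Z+\mathrm iZ$ with $w^TW_iw=0$ for $i\ge2$. Normality gives $A^Tw=\bar\lambda w$. So $\lambda w^Tw=w^TAw=\bar\lambda w^Tw$, and $w^TW_1w=w^Tw=0$ as well.

Suppose that the current residual is $r=\operatorname{Re}(cw)$ with $c\in\mathbb C\setminus\{0\}$. The weights $(1,0,\dots,0)$ give $r'=\operatorname{Re}(c(1-\lambda)w)$. Since $\bar\lambda(1-\lambda)=-\mathrm i\operatorname{Im}\lambda$, we have $A^Tr'=(\operatorname{Im}\lambda)\operatorname{Im}(cw)$. By (2.2),

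$$r'^TAW_ir=\tfrac12(\operatorname{Im}\lambda)\operatorname{Im}\left(c^2w^TW_iw\right)=0,\qquad i=1,\dots,m.$$

Hence $r'$ is the unique vector of least norm in $r+\operatorname{span}\{AW_1r,\dots,AW_mr\}$. This set contains all residuals available to the constrained rule, so $r'$ is the next residual.

It has the same form as $r$, with $c$ replaced by $c(1-\lambda)$. Since $w^Tw=0$, we have $\|\operatorname{Re}(cw)\|^2=|c|^2\|w\|^2/2$. The theorem follows by induction from $r^{(0)}=\operatorname{Re}w$. □

**Remark** The matrix $F_1$ in Theorem 3.7 satisfies (1.2). For example, let $n$ be even and $A=I+\sigma J$, where $J$ is real, $J^T=-J$, $J^2=-I$ and $\sigma>0$. Then no $m\le n/2$ symmetric splittings improve on $F_1$ alone, whereas $\gamma_m=0$ for $m>2n$ by Theorem 3.4. Outside the setting of Theorem 3.7, our lower bounds concern the one-step factor (2.1), and we make no claim about asymptotic rates. We do not know how far the factor four in (3.9) can be reduced.

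## 4 Results for convection-diffusion equations

Throughout this section $F_1=cH(A)$ with $c>0$, and all splittings are symmetric. We use centred differences with Dirichlet boundary conditions and mesh width $1/N$. For $P>0$ and $N\ge3$, put

$$\phi=\frac\pi N,\qquad\beta=\frac P{2N},\qquad T_\beta=\operatorname{tridiag}(-1-\beta,\ 2,\ -1+\beta)\in\mathbb R^{(N-1)\times(N-1)}.$$

Here $\beta$ is the mesh Péclet number. Note that the rate $-\ln\gamma$ is comparable to $1-\gamma^2$ as long as $\gamma$ stays away from zero.

We need one spectral calculation. For $a\ge1$, let $B=T_\beta+2(a-1)I$. The tridiagonal Toeplitz matrix $\mathrm i\sigma H(B)-S(B)$ has the eigenvalues

$$2\mathrm i\left(a\sigma-\sqrt{\sigma^2+\beta^2}\cos l\phi\right),\qquad l=1,\dots,N-1.$$

Hence the positive numbers $\sigma$ belonging to $B$ are

$$\frac{\beta\cos l\phi}{\sqrt{a^2-\cos^2l\phi}},\qquad1\le l<N/2. \tag{4.1}$$

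**Example 1** The operator $-u''+Pu'$ on $(0,1)$ leads to $A=T_\beta$.

**Theorem 4.1** *Let $A=T_\beta$ with $0<\beta\le1$. Then $1-\tau_1^2\le4\pi^2/P^2$, and*

$$\frac m{6P}\le1-\gamma_m^2\le\frac{32m}P,\qquad5\le m\le P. \tag{4.2}$$

*Proof* By (4.1), $\sigma_l=\beta\cot l\phi$. For $u=l+j-1\le\nu$,

$$D(\sigma_l,\sigma_u)=\frac{\sin^2u\phi}{\sin^2u\phi+\beta^2\cos^2u\phi}+\frac{\sin^2(j-1)\phi}{\sin^2(l+u)\phi}. \tag{4.3}$$

Since $\beta\le1$, the first term is at most $\beta^{-2}\sin^2u\phi\le4\pi^2u^2/P^2$. Taking $u=j=1$ gives the bound for $\tau_1$.

If $\sin u\phi\ge\beta$, the first term in (4.3) is at least $1/2$. Otherwise it is at least $\sin^2u\phi/(2\beta^2)$. In that case we use $\sin(l+u)\phi\le2\sin u\phi$ and the arithmetic-geometric mean inequality to obtain

$$D(\sigma_l,\sigma_u)\ge\frac{\sin(j-1)\phi}{\sqrt2\,\beta}\ge\frac{2\sqrt2\,(j-1)}P.$$

By Theorem 3.6, $1-\tau_j^2\ge\min\{1/4,\ \sqrt2(j-1)/P\}$ for every $j$. For $j=\lceil m/4\rceil$ and $m\ge5$, we have $j-1\ge m/8$. Theorem 3.4 now gives the left inequality in (4.2).

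The right inequality is trivial if $m>P/32$. Otherwise take $j=m$ and $u=\lfloor\sqrt{mP/2}\rfloor$. Then $4m\le u\le P/8\le N/4$, so $l=u-m+1$ is admissible, and

$$\sqrt{mP/2}\le l+u\le N/2.$$

Thus $\sin(l+u)\phi\ge2\sqrt{mP/2}/N$, and (4.3) is at most

$$\frac{2\pi^2m}P+\frac{\pi^2m}{2P}<\frac{32m}P.$$

Theorems 3.4 and 3.6 complete the proof. □

By Theorem 3.5(a), fixed weights have a one-step rate $O(P^{-2})$ in this example. Optimal weights on five suitable splittings raise it to the order $P^{-1}$. After that, the best rate grows linearly with $m$ in the range $m\le P$, and no faster, in the sense of (4.2).

**Remark** For $\beta=1$ the data for Algorithm 2.2 can be written down. Let $n=N-1$ and $a_i=(n+1-i)/n$, and in the original variables take the damped Jacobi matrix $W_0=\frac12\operatorname{diag}(a_1,\dots,a_n)$.

Write $r=Av$ and $v_0=0$, and let $\bar v$ be the mean of $v_0,\dots,v_n$. Then $r=2\Gamma(v_0,\dots,v_n)^T$, where $\Gamma$ is the $n\times(n+1)$ difference matrix. Since $\Gamma\Gamma^T=H(A)$,

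$$r^TH(A)^{-1}r=4\sum_{i=0}^n(v_i-\bar v)^2.$$

One step with $W_0$ replaces $v_i$ by $v_i'=(1-a_i)v_i+a_iv_{i-1}$. If $\bar v=0$, convexity gives

$$\sum_{i=1}^nv_i'^2\le\sum_{i=1}^n(1-a_i+a_{i+1})v_i^2=\Big(1-\frac1n\Big)\sum_{i=1}^nv_i^2.$$

Subtracting the mean can only decrease the left side. So the factor is at most $\sqrt{1-1/n}$ on a hyperplane. Lemma 3.3 with $d=1$ and $s=0$ yields four symmetric splittings with $1-\gamma^2\ge1/n$. The best fixed weights give $1-\tau_1^2=\sin^2(\pi/(n+1))$.

**Example 2** The operator $-\Delta u+Pu_x$ on the unit square leads to $A=I\otimes T_\beta+T_0\otimes I$. This is a constant-coefficient version of the test problem in [14].

**Theorem 4.2** *There is an absolute constant $C$ such that, for $2\le m\le P^2$ and all $N$ sufficiently large in terms of $P$,*

$$1-\gamma_m^2\le C\left(\frac m{P^2}\right)^{2/3}. \tag{4.4}$$

*For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $P_\varepsilon$ such that, for $P\ge P_\varepsilon$, $P^\varepsilon\le m\le P^2$ and all $N$ sufficiently large in terms of $P$ and $\varepsilon$,*

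$$1-\gamma_m^2\ge c_\varepsilon P^{-\varepsilon}\left(\frac m{P^2}\right)^{2/3}. \tag{4.5}$$

*Proof* Diagonalize $T_0$ in the second term of $A$. The numbers $\sigma$ are then given by (4.1) with $a=2-\cos k\phi$, for $1\le k<N$. For this $a$,

$$a^2-\cos^2l\phi\ge4\sin^2(k\phi/2)+\sin^2l\phi\ge4(k^2+l^2)/N^2.$$

So the number with indices $(k,l)$ is at most $P/(4\sqrt{k^2+l^2})$. It tends to $P/(2\pi\sqrt{k^2+l^2})$ as $N\to\infty$.

Let $R_1\le R_2\le\cdots$ list the values $\sqrt{k^2+l^2}$ for $k,l\ge1$, with multiplicity. Counting lattice points gives $\sqrt u\le R_u\le3\sqrt u$. The preceding estimates show that $\sigma_u\le P/(4R_u)$ on every grid and that $\sigma_u\to P/(2\pi R_u)$. Hence, for fixed $l\le u$,

$$D(\sigma_l,\sigma_u)\longrightarrow\frac{R_u^2}{R_u^2+P^2/(4\pi^2)}+\left(\frac{R_u-R_l}{R_u+R_l}\right)^2. \tag{4.6}$$

To prove (4.4), let $L=\lceil(P^2/m)^{1/3}\rceil$, and divide the indices $Lm+1,\dots,2Lm$ into $L$ consecutive blocks of length $m$. One block, with ends $l$ and $u$, satisfies $R_u-R_l\le3\sqrt{2Lm}/L$. For this block, the limit in (4.6) is

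$$O\left(Lm/P^2+L^{-2}\right)=O\left((m/P^2)^{2/3}\right).$$

Theorems 3.4 and 3.6 give (4.4).

To prove (4.5), let $j=\lceil m/4\rceil$ and $u=l+j-1$. If $R_u\ge P$, then $D(\sigma_l,\sigma_u)\ge1/2$ on every grid. Only finitely many other pairs remain, so it suffices to bound (4.6) for $R_u<P$.

Let $\omega$ be the largest number of representations of an integer not exceeding $P^2$ as a sum of two positive squares. By [5, Theorem 338], $\omega=O_\varepsilon(P^{\varepsilon/2})$. Hence $j\ge2\omega$ for $P\ge P_\varepsilon$. Since $j\le\omega(R_u^2-R_l^2+1)$, we obtain $R_u^2-R_l^2\ge j/(2\omega)$. With $x=R_u^2$, the limit in (4.6) is therefore at least

$$\frac x{2P^2}+\left(\frac j{8\omega x}\right)^2\ge c'\left(\frac j{\omega P^2}\right)^{2/3}$$

for an absolute constant $c'>0$. Theorems 3.4 and 3.6 give (4.5). □

Some lower restriction on $m$ is necessary in (4.5). For each fixed $m$, some integer has at least $m$ representations as a sum of two positive squares. Then (4.6) gives $1-\gamma_m^2=O_m(P^{-2})$ on fine grids. So, for this main splitting, a bounded number of symmetric splittings changes the order of the best one-step rate in Example 1, but cannot do so in Example 2.
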